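# Nearly Tight Space Bounds for Bulk Optimization Queries Under Parametric Aggregation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An OPAC query asks for the most profitable subset of a relation subject to upper bounds on $n$ attribute sums, with the bounds supplied at query time. Guha, Gunopulos, Koudas, Srivastava and Vlachos answer such queries with accuracy $\epsilon$ from an index of $O((\epsilon^{-1}\log D)^n)$ entries, where $D$ bounds the sums. We determine how far this space can be reduced. Our bounds hold for fixed $n$, small $\epsilon$, and $D$ at least a suitable power of $1/\epsilon$. Each is tight up to a power of its own logarithm.

For arbitrary queries, no data structure is substantially smaller. For *bulk* queries, in which each tuple uses at most an $\epsilon/(4n)$ fraction of each bound, the exponent of $1/\epsilon$ drops by half or more. Estimating the optimal profit then takes $(\log D)^n\epsilon^{-\alpha_n}$ bits. Returning a rule that selects tuples at random from their attribute values, and is accurate in expectation, takes $(\log D)^n\epsilon^{-\beta_n}$ bits. Here

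$$\alpha_n=\max\Big\{\frac{2n}{n+3},\frac{n-1}{2}\Big\},\qquad \beta_n=\frac{n-1}{2}+\min\Big\{\frac12,\frac{2}{n+1}\Big\}.$$

The lower bounds are unconditional. For every $n\ge2$, selecting the tuples needs a larger power of $1/\epsilon$ than estimating their worth.

## 1 Introduction

Many requests to a database concern a set of tuples as a whole: it must respect several budgets and be as valuable as possible. Guha et al. [11] called these OPAC (*optimization under parametric aggregation constraints*) queries and proposed answering them from a precomputed index. Their index trades accuracy for space by covering the possible budgets with geometrically growing rectangles. In this paper we ask what the best such tradeoff is.

**Example 1** A warehouse records the weight, volume and value of each crate it holds. A customer charters a ship with given weight and volume limits. One query asks what the best cargo is worth. Another asks for loading instructions that can be applied to one crate at a time.

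Here $n=2$, and the index of [11] grows like $\epsilon^{-2}$. But a crate is tiny compared with a ship. In that situation our results show that, up to logarithmic factors, $\epsilon^{-4/5}$ bits are necessary and sufficient for the first query, and $\epsilon^{-1}$ bits for the second. ■

When tuples are small, the problem is nearly convex. Classical polytope approximation [8] then lowers the exponent of $1/\epsilon$ from $n$ to $n/2$, which is best possible for general convex bodies. Relations have more structure than that, as the table shows.

| Number of constraints $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Geometric grid [11, 19] | 1 | 2 | 3 | 4 | 5 |
| Polytope approximation, bulk queries | 1/2 | 1 | 3/2 | 2 | 5/2 |
| Optimal for bulk selection, $\beta_n$ | 1/2 | 1 | 3/2 | 19/10 | 7/3 |
| Optimal for bulk values, $\alpha_n$ | 1/2 | 4/5 | 1 | 3/2 | 2 |

For fixed $n$, small $\epsilon$ and sufficiently large $D$, our contributions are as follows.

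- We show that the size of the index in [11] is essentially optimal when all queries must be answered.
- For bulk queries, we construct indices with exponents $\alpha_n$ and $\beta_n$. They beat polytope approximation for $n\ge2$ and $n\ge4$, respectively.
- We construct relations on which no index has a smaller exponent of $1/\epsilon$ or of $\log D$.

All of these results concern space. We do not optimize preprocessing or query time.

Section 2 fixes notation and lists the published results that we use. Section 3 states the problem and the main theorem. Section 4 builds the indices, and Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Definitions

A relation $R(A_1,\dots,A_n,P)$ is a multiset of tuples $t=(a,p)$ of positive integers, with *weights* $a=(a_1,\dots,a_n)$ and *profit* $p$. Every column sums to at most $D$. A query is a vector $c\in[1,D]^n$. We write $\mathrm{OPT}(c)$ for the largest total profit of a subset of $R$ whose total weight is at most $c$ in every coordinate.

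Throughout, $n$ is fixed, $\epsilon$ is sufficiently small, and unnamed constants depend only on $n$. In space bounds, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(\epsilon^{-1}\log D)$. Elsewhere they hide only powers of $\log(1/\epsilon)$. The Euclidean norm is $|\cdot|$, and $\mathbf 1=(1,\dots,1)$.

**Definition 1 (Bulk Query)** A query $c$ is *$\kappa$-bulk* if $a\le c/\kappa$ for every tuple $(a,p)$ of $R$. ■

We regard a relation as a counting measure, and we also allow other finite measures $\mu$ with bounded support in $\mathbb R_{\ge0}^{n+1}$.

**Definition 2 (Rule)** A *rule* is a measurable function $\phi$ from tuple values to $[0,1]$. Its *sum* is
$$s(\phi)=(a(\phi),p(\phi))=\int\phi(t)\,t\,d\mu(t).$$
The *fractional optimum* is $f(c)=\max\{p(\phi):a(\phi)\le c\}$. ■

If each tuple $t$ is selected with probability $\phi(t)$, then $s(\phi)$ is the expected total. The function $f$ is monotone. Scaling a rule shows that $f(\theta c)\le\theta f(c)$ for $\theta\ge1$.

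For a *price vector* $y\in\mathbb R^n$, put
$$\ell_y(a,p)=p-y\cdot a,\qquad H_y=\{t:\ell_y(t)>0\},\qquad g(y)=\int_{H_y}\ell_y\,d\mu .$$
Every rule satisfies
$$g(y)+y\cdot a(\phi)-p(\phi)=\int|\ell_y|\,|\phi-1_{H_y}|\,d\mu\ \ge 0. \tag{1}$$
Hence $f(c)\le y\cdot c+g(y)$ for $y\ge0$, with equality if $c=a(1_{H_y})$. When $\mu$ has finite support, linear programming duality provides for each $c$ an *optimal price* $y\ge0$ attaining equality. By (1), an optimal rule then selects all of $H_y$.

**Observation 1** If $c$ is $\kappa$-bulk and $\kappa>n$, then $(1-n/\kappa)f(c)\le \mathrm{OPT}(c)\le f(c)$.

**Proof:** The second inequality is immediate. For the first, take a basic optimal solution, with one variable per tuple, for the bounds $(1-n/\kappa)c$. Round up its at most $n$ fractional variables. ■

We use five published results. In F1, F2 and F4 the dimension $d$ is constant.

**F1 (Polytope approximation [8]).** A nonempty compact convex set of diameter $O(1)$ in $\mathbb R^d$ contains a polytope with $O(\eta^{-(d-1)/2})$ vertices that is within Hausdorff distance $\eta$ of it, for $0<\eta\le1$.

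**F2 (Shallow cuttings [15]).** Take $N$ nonvertical hyperplanes in general position in $\mathbb R^d$, and let $k\le N$ and $1\le r\le N$. The points with at most $k$ hyperplanes above them can be covered by $O(r^{\lfloor d/2\rfloor}(1+kr/N)^{\lceil d/2\rceil})$ possibly unbounded simplices. The interior of each simplex meets at most $N/r$ hyperplanes.

**F3 (Partial coloring [14]).** Let $u_j\in\mathbb R^N$ and $\tau_j\ge0$ satisfy $\sum_j e^{-\tau_j^2/16}\le N/16$. Then some $x\in[-1,1]^N$ has at least $N/2$ coordinates in $\{\pm1\}$ and satisfies $|x\cdot u_j|\le\tau_j|u_j|$ for all $j$. (In [14] these coordinates are arbitrarily close to $\pm1$, and compactness gives this form.)

**F4 (Self-concordant barriers [18]).** The interior of a convex body $\mathcal B\subset\mathbb R^d$ carries a smooth function $\Phi$ with positive definite Hessian and the following properties, where $\|u\|_z^2=u^{\top}\nabla^2\Phi(z)u$.

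- If $\|z'-z\|_z=\tau<1$, then $z'$ is interior to $\mathcal B$ and $(1-\tau)\|u\|_z\le\|u\|_{z'}\le\|u\|_z/(1-\tau)$ for all $u$.
- For all $z'\in\mathcal B$, $\nabla\Phi(z)\cdot(z'-z)\le O(d)$.

**F5 (Sudakov's inequality [12]).** If $x_1,\dots,x_N\in\mathbb R^m$ are pairwise at distance at least $\sigma$, then $\sigma\sqrt{\log N}=O(\mathbb E\max_i \mathbf g\cdot x_i)$, where $\mathbf g$ is a standard Gaussian vector. The constant is absolute.

## 3 Problem Statement

An *index* is a bit string computed from $R$. A fixed procedure answers a query $c$ from this string and the parameters $n,\epsilon,D$. It has no other access to $R$.

**Definition 3 (Accurate Answers)** A *value index* returns a number between $\mathrm{OPT}(c)/(1+\epsilon)$ and $\mathrm{OPT}((1+\epsilon)c)$. A *selection index* returns a rule $\phi$ with $a(\phi)\le(1+\epsilon)c$ and $p(\phi)\ge \mathrm{OPT}(c)/(1+\epsilon)$. ■

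The R-tree of [11], with both accuracy parameters equal to $\epsilon$, is a value index even without the lists of tuples to which it points. A rule plays the part of a selection predicate: one scan of $R$ turns it into a set of tuples.

**Problem 1** How many bits do value indices and selection indices need in the worst case? ■

For unrestricted queries, a simple example shows that the bound of [11] cannot be improved.

**Theorem 1** *There is a constant $C_n$ such that, for $D\ge\epsilon^{-C_n}$, a value index for all queries needs $\Omega((\epsilon^{-1}\log D)^n)$ bits.*

**Proof:** Choose a set $I$ of $\Omega(\epsilon^{-1}\log D)$ integers in $[1,D^{1/(3n)}]$ whose consecutive ratios are at least $1+3\epsilon$. Put $\pi(a)=\prod_i a_i^2$. For $S\subseteq I^n$, form the relation $\{(a,\pi(a)):a\in S\}$. Its column sums are at most $D$.

Consider a query $c\in I^n$. If $c\in S$, the answer is at least $\pi(c)/(1+\epsilon)$. If $c\notin S$, every tuple that fits within $(1+\epsilon)c$ has $a\le c$ and $a\ne c$. For such a tuple, $\pi(a)/\pi(c)\le (a_1/c_1)/(1+3\epsilon)$. Therefore
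$$\mathrm{OPT}((1+\epsilon)c)\le\frac{1+\epsilon}{1+3\epsilon}\,\pi(c)<\frac{\pi(c)}{1+\epsilon}.$$
So the index determines $S$. ■

This example relies on single tuples that exhaust the budgets. Our main theorem describes what happens without them.

**Theorem 2** *Fix $n\ge1$. There is a constant $C_n$ such that the following holds for all sufficiently small $\epsilon$, all $D\ge\epsilon^{-C_n}$, and all $\kappa\in[4n/\epsilon,\ \epsilon^{-3}]$. The optimal worst-case size of an index for the $\kappa$-bulk queries is*

- *$\tilde\Theta((\log D)^n\epsilon^{-\alpha_n})$ bits for a value index, and*
- *$\tilde\Theta((\log D)^n\epsilon^{-\beta_n})$ bits for a selection index.*

## 4 Compact Answers to OPAC Queries

We proceed in three steps.

- We split the queries into $O(\log^n D)$ boxes and normalize the relation for each box.
- We develop tools for replacing part of a relation by a small weighted sample.
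- We build, for one box, indices that approximate the fractional optimum.

### 4.1 Preprocessing $R$

Fix a box $\prod_i[2^{k_i},2^{k_i+1}]$ of queries. Rescale the weights so that it becomes $[1,2]^n$. Rescale the profits by a power of two so that $1\le f(\mathbf 1)<2$, and store the exponent in $O(\log\log D)$ bits. Now $1\le f\le4$ on the box.

Let $q=\lceil1/\epsilon\rceil$. Let $\Gamma$ be the set of vectors in $\mathbb R^{n+1}$ whose coordinates are positive multiples of $1/q$ and sum to 1. Replace each tuple $t$ by mass $\|t\|_1$ at the point of $\Gamma$ nearest to $t/\|t\|_1$, breaking ties in a fixed way. Call the resulting measure $\mu$.

A rule on $\Gamma$ lifts to a rule on tuples, and a rule on tuples averages to a rule on $\Gamma$. Both operations preserve the selected mass $\|s(\phi)\|_1$. They change $s(\phi)$ by $O(\epsilon)$ times that mass.

A feasible rule for the old relation has mass at most $2n+4$. So the replacement lowers $f(c)$ by at most $O(\epsilon)$. Conversely, lifting a feasible rule of mass $m$ for $\mu$ shows that its profit exceeds the old $f(c)$ by at most $O(\epsilon m)$. Hence $m\le2n+4+O(\epsilon m)$, and so $m\le M:=2n+5$.

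It therefore suffices to work with $\mu$ and to achieve small additive error on $[1,2]^n$. From now through Section 4.4, $f$, $g$ and $H_y\subseteq\Gamma$ refer to $\mu$, and $f\le5$ on the box.

Put $Y=[0,6]^n$ and
$$K=\operatorname{conv}\{y\in Y:\mu(H_y)\le M\}.$$
This set is compact because $\mu(H_y)$ is lower semicontinuous in $y$. It contains all optimal prices for the box, since they satisfy $y\cdot c\le5$ and $\mu(H_y)\le M$. Thus
$$f(c)=\min_{y\in K}\,(y\cdot c+g(y)). \tag{2}$$
If $y$ is a convex combination of prices $y_i$, then $H_y\subseteq\bigcup_iH_{y_i}$. Raising prices shrinks $H_y$. Carathéodory's theorem now gives
$$\mu(H_y)\le M':=(n+1)M\qquad\text{for all }y\in K+\mathbb R^n_{\ge0}. \tag{3}$$
In particular, $g$ is $O(1)$-Lipschitz on $K$. The total mass of $\mu$, however, can be as large as a power of $D$.

### 4.2 Coverings and Samples

For a parallelotope $Q$, let $2Q$ be its dilation by 2 about its center. We will repeatedly use the following fact:

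(∗) On a centrally symmetric convex set, a nonnegative concave function is at most twice its value at the center.

**Lemma 1**

*(a) Let $\mathcal B\subset\mathbb R^d$ be a convex body, and let $A\subset\mathcal B$ be at distance at least $\eta$ from $\partial\mathcal B$. Let $U$ be a measurable set containing every ellipsoid in $\mathcal B$ that is centered in $A$. Then $A$ is covered by $O(\operatorname{vol}(U)^{1/2}\eta^{-d/2})$ parallelotopes $Q$, centered in $A$, with $2Q\subseteq\mathcal B$.*

*(b) For $0<h\le1$, a compact convex set $L\subseteq Y$ is covered by $O(h^{-(n-1)/2}\log(2/h))$ parallelotopes $Q$ with $2Q\subseteq L+[-h,h]^n$.*

**Proof:** (a) Take $\Phi$ from F4. Put $\tau=1/(20\sqrt d)$ and $E_z=\{z':\|z'-z\|_z\le\tau\}$. Consider $N$ pairwise disjoint ellipsoids $E_z$ with $z\in A$, and let $E\subseteq U$ be their union.

By F4, each ellipsoid contributes $\Omega(1)$ to the integral of $\sqrt{\det\nabla^2\Phi}$. Distance to $\partial\mathcal B$ is concave on $\mathcal B$, and the unit $\|\cdot\|_z$-ball about $z$ lies in $\mathcal B$. So this distance is at least $(1-\tau)\eta$ on $E$, and F4 gives $|\nabla\Phi|=O(1/\eta)$ there. Since $\nabla\Phi$ is injective, $\int_E\det\nabla^2\Phi=O(\eta^{-d})$. By the Cauchy–Schwarz inequality,
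$$N=O\Big(\int_E\sqrt{\det\nabla^2\Phi}\Big)=O\big(\operatorname{vol}(U)^{1/2}\eta^{-d/2}\big).$$

Take a maximal such family. For $z'\in A$, the ellipsoid $E_{z'}$ meets some chosen $E_z$. Then $\|z'-z\|_z\le\tau+\tau/(1-\tau)^2\le3\tau$. Around each chosen $z$, take a cube $Q$ of half-side $3\tau$ in coordinates orthonormal for $\|\cdot\|_z$. These cubes cover $A$. Also $2Q\subseteq\mathcal B$, because $6\tau\sqrt d<1$.

(b) Let $\mathcal B=L+[-h,h]^n$. For $\eta=h,2h,4h,\dots$, apply (a) to the points of $L$ whose distance to $\partial\mathcal B$ lies in $[\eta,2\eta)$. By (∗), we may take for $U$ the points of $\mathcal B$ within $4\eta$ of its boundary. This set has volume $O(\eta)$. Summing the bounds $O(\eta^{-(n-1)/2})$ finishes the proof. ■

**Lemma 2** *Let $\mu_0$ be a measure on $\Gamma$ of mass at most $W$, where $W\ge1$, and let $0<\rho\le1$. There is a family of $O(W^{\lfloor n/2\rfloor}\rho^{-n})$ sets such that every $H_y$ with $\mu_0(H_y)\le M'$ contains a member $T$ with $\mu_0(H_y\setminus T)\le\rho$.*

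**Proof:** A point $v\in\Gamma$ lies in $H_y$ exactly when the hyperplane $\{y':\ell_{y'}(v)=0\}$ passes strictly above $y$. There are finitely many sets $H_y$. Represent each by a small ball of prices whose closure avoids all the hyperplanes. Such a ball is found by raising $y$ slightly.

For a large integer $J$, replace the hyperplane of $v$ by $\lceil J\mu_0(v)\rceil\le2J\mu_0(v)$ copies. Perturb the copies into general position without crossing any representative ball. There are $N\le2JW$ copies. If $N\le J\rho$, the family $\{\emptyset\}$ suffices. Otherwise apply F2 with $r=N/(J\rho)$ and $k=\min\{N,2JM'\}$. This gives $O(W^{\lfloor n/2\rfloor}\rho^{-n})$ simplices.

For each simplex, let $T$ consist of the points having a copy that lies above its whole interior. If $\mu_0(H_y)\le M'$, the representative ball of $H_y$ meets the interior of some simplex. For that simplex, $T\subseteq H_y$. Moreover, every copy of every point of $H_y\setminus T$ meets its interior. Hence $J\mu_0(H_y\setminus T)\le N/r=J\rho$. ■

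**Lemma 3** *Let $\mu_0$ have support $X\subseteq\Gamma$ and mass at most $W$. Let $\mathcal T$ be a family of at most $m$ sets, where $m\ge2$. There is a measure $\tilde\mu$ of the same mass, supported on $O(m)$ points of $X$, with the following property. For every linear function $\ell$, every $y$, and every $T\in\mathcal T$ with $T\subseteq H_y$,*
$$\Big|\int_{H_y}\ell\,d(\tilde\mu-\mu_0)\Big|\le\theta\Big(\theta+\sqrt{\mu_0(H_y\setminus T)}\Big)\max_{X\cap H_y}|\ell|,\qquad \theta=O\Big(\sqrt{\tfrac{W\log m}{m}}\Big).$$
*If $H_y\in\mathcal T$, the left side is zero.*

**Proof:** We shrink the support in rounds. Suppose the current measure $\mu'$ has $N>Cm$ points, for a large constant $C$. Let $I$ consist of the $\lceil N/2\rceil$ lightest points. Each has mass at most $2W/N$.

For a set $S$, the vectors $(\mu'(v)\ell(v)1_S(v))_{v\in I}$, with $\ell$ linear, form a space $U_S$ of dimension at most $n+1$. Apply F3 to orthonormal bases of these spaces, with

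- threshold $0$ for $S\in\mathcal T\cup\{\Gamma\}$, and
- threshold $C\sqrt{\log N}$ for $S=H_y\setminus T$ with $T\in\mathcal T$.

There are only $N^{O(1)}$ distinct spaces of the second kind, so the hypothesis of F3 holds for large $C$. After changing the sign of $x$ if necessary, at least $N/8$ of its coordinates equal $-1$. Multiply $\mu'(v)$ by $1+x_v$ for $v\in I$.

This removes at least $N/8$ points. It preserves the integrals of linear functions over $\Gamma$ and over each member of $\mathcal T$. It also preserves the mass, since the constant 1 is a linear function on $\Gamma$.

For $S=H_y\setminus T$, the integral of $\ell$ over $S$ changes by at most
$$\theta_N\sqrt{\mu'(S)}\,\max_{X\cap S}|\ell|,\qquad\theta_N=O\big(\sqrt{W\log N/N}\big).$$
Taking $\ell=1$ shows that $\sqrt{\mu'(S)}$ grows by at most $\theta_N/2$. The sum $\theta$ of the $\theta_N$ over all rounds is $O(\sqrt{W\log m/m})$. Thus $\sqrt{\mu'(S)}\le\sqrt{\mu_0(S)}+\theta$ in every round. Adding the changes proves the lemma. ■

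### 4.3 Answering Value Queries

By (2), it suffices to approximate $g$ on $K$. Define the *depth* of $v\in\Gamma$ as $\max_{y\in K}\ell_y(v)$. It is at most 1. Deep points turn out to have small total mass, while shallow points contribute little to $g$. We therefore sample each range of depths separately.

**Theorem 3** *There is an index of $\tilde O(\epsilon^{-\alpha_n})$ bits that determines $f$ on $[1,2]^n$ with additive error $\tilde O(\epsilon)$.*

**Proof:** For each $h\in\{1,\frac12,\frac14,\dots\}$ with $h\ge\epsilon$, let $X_h$ be the set of points with depth in $(h/2,h]$. Let $\mu_h$ be the restriction of $\mu$ to $X_h$. By (3), the remaining points contribute $O(\epsilon)$ to $g$ on $K$, so we discard them.

*The mass of a layer.* Cover $K$ by Lemma 1(b) at scale $h/8$, and translate the parallelotopes by $(h/8)\mathbf 1$. The translates lie in $K+\mathbb R_{\ge0}^n$. Each $v\in X_h$ has $\ell_y(v)>0$ somewhere on one translate, and hence at one of its vertices. By (3), $\mu(X_h)=\tilde O(h^{-(n-1)/2})$.

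*Sampling a layer.* Now cover $K$ by Lemma 1(b) at scale $h$. Let $W=\tilde O(h^{-(n-1)/2})$ bound both $\mu(X_h)$ and the number of parallelotopes. Let $\rho\le1$ be a parameter. Divide each parallelotope into $\lceil1/\rho\rceil^n$ equal homothetic pieces. In each piece that meets $K$, choose a price $y'\in K$.

Let $\mathcal T$ consist of $\emptyset$ and the sets $H_{y'}$. If $n\le3$, add the family given by Lemma 2 for $\mu_h$. In both cases $|\mathcal T|=O(W\rho^{-n})$. Lemma 3 with $m=\Theta(W\rho^{-n})$ gives a sample $\tilde\mu_h$ with $\theta=\tilde O(\rho^{n/2})$.

*The error.* Put $\Delta(y)=\int(\ell_y)_+\,d(\tilde\mu_h-\mu_h)$. Given $y\in K$, let $y'$ be the chosen price in its piece, and let $Q$ be the parallelotope containing that piece. Then $\Delta(y')=0$. With $y_\tau=y'+\tau(y-y')\in K\cap Q$, we have
$$\Delta(y)=\int_0^1\int_{H_{y_\tau}}(\ell_y-\ell_{y'})\,d(\tilde\mu_h-\mu_h)\,d\tau. \tag{4}$$

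Take $v\in X_h\cap H_{y_\tau}$. As an affine function of the price $z$, $\ell_z(v)$ is positive somewhere on $Q$. It is at most $2h$ on $2Q\subseteq K+[-h,h]^n$. Its oscillation on $Q$ is twice the difference between its maxima on $2Q$ and on $Q$, and so is at most $4h$. Consequently $|\ell_y(v)-\ell_{y'}(v)|\le4h\rho$.

Apply Lemma 3 to the inner integral in (4). For $n\le3$, use a set $T\subseteq H_{y_\tau}$ with $\mu_h(H_{y_\tau}\setminus T)\le\rho$. For $n\ge4$, use $T=\emptyset$ and (3). We obtain
$$|\Delta(y)|=\tilde O(h\rho^{\sigma}),\qquad \sigma=\begin{cases}(n+3)/2,&n\le3,\\ (n+2)/2,&n\ge4.\end{cases}$$

*The size.* Choose $\rho=(\epsilon/h)^{1/\sigma}$. The error is then $\tilde O(\epsilon)$, and the sample has size
$$\tilde O\big(h^{-(n-1)/2}(h/\epsilon)^{n/\sigma}\big).$$
For $n\le3$ the exponent of $h$ is nonnegative, so the size is $\tilde O(\epsilon^{-2n/(n+3)})$. For $n\ge4$ it is negative, so the size is $\tilde O(\epsilon^{-(n-1)/2})$.

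*Query answering.* Store the $O(\log(1/\epsilon))$ samples. Also store a polytope $\Pi\subseteq K$ within distance $\epsilon$ of $K$, with $O(\epsilon^{-(n-1)/2})$ vertices (F1). For a query $c$, return
$$\min_{y\in\Pi}\Big(y\cdot c+\sum_h\int(\ell_y)_+\,d\tilde\mu_h\Big).$$
By (2) and the Lipschitz property of $g$, this is $f(c)\pm\tilde O(\epsilon)$. The samples have total mass $\epsilon^{-O(1)}$, so $O(\log(1/\epsilon))$ bits suffice for each stored number. ■

### 4.4 Answering Selection Queries

A selection index must also know how much weight its rules use. Ours combines a sample, for prices well inside $K$, with an explicit list of rules for all other prices. Put
$$Z=\{s(\phi):\|s(\phi)\|_1\le M\},\qquad G(y)=\max_{s\in Z}\ell_y(s).$$
The set $Z$ is a polytope of bounded diameter. The function $G$ is convex and $O(1)$-Lipschitz, and $G\le g$. Since $Z$ contains the sums of the optimal rules,
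$$G(y)+y\cdot c\ge f(c)\qquad\text{for }y\in Y,\ c\in[1,2]^n. \tag{5}$$

**Observation 2** For any $s\in Z$, $\tilde O(1)$ bits suffice to store $s$ within $O(\epsilon)$, together with a rule whose sum is within $O(\epsilon)$ of $s$.

**Proof:** The point $s$ is a convex combination of at most $n+2$ vertices of $Z$. Each vertex uniquely maximizes some linear function that has no ties on $\Gamma$. The greedy maximizer takes the points of $\Gamma$ in a halfspace, plus a fraction of one further point. There are $q^{O(1)}$ choices of this subset and this point.

Round the convex coefficients down to multiples of $1/q$. Store each fraction in floating point with relative error $\epsilon$, or as zero if it selects mass less than $\epsilon$. Since all masses are at most $D^{O(1)}$, this takes $\tilde O(1)$ bits. ■

**Theorem 4** *There is an index of $\tilde O(\epsilon^{-\beta_n})$ bits that returns, for every $c\in[1,2]^n$, a rule with $a(\phi)\le c$ and $p(\phi)\ge f(c)-\tilde O(\epsilon)$.*

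**Proof:** We store a finite family of *candidate* rules with two properties:

(i) The index determines the sum of each candidate within $\eta=\tilde O(\epsilon)$ in every coordinate, where $\eta\ge\epsilon$.

(ii) For every $y\in Y$, some candidate has a sum $s$ with $\ell_y(s)\ge G(y)-O(\epsilon)$.

*Query answering.* We first show that these properties suffice. By (ii), (5) and the minimax theorem, some convex combination of candidates has a sum $(a,p)$ with
$$\min_{y\in Y}\,\big(p+y\cdot(c-a)\big)\ge f(c)-O(\epsilon).$$
The left side equals $p-6e$, where $e=\sum_i(a_i-c_i)_+$. Also $p\le f((1+e)c)\le f(c)+5e$. Hence $e=O(\epsilon)$ and $p\ge f(c)-O(\epsilon)$.

The answering procedure maximizes estimated profit over the combinations whose estimated weight is at most $c+C\eta\mathbf 1$, for a suitable constant $C$. It divides the resulting rule by $1+(C+1)\eta$. By (i), the output has the required properties.

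For $n\le3$, apply F1 to $Z\subset\mathbb R^{n+1}$ and store the $O(\epsilon^{-n/2})$ vertices by Observation 2. This gives (i) and (ii).

For $n\ge4$, put
$$h=\epsilon^{(n-3)/(n+1)},\qquad K_h=\{y:y+[-h,h]^n\subseteq K\}.$$
We treat three kinds of prices separately.

*Prices in $Y\setminus K$.* Here $\mu(H_y)>M$, so $G(y)$ is attained on the slice $\{s\in Z:\|s\|_1=M\}$. This slice has dimension at most $n$. By F1 and Observation 2, $O(\epsilon^{-(n-1)/2})$ stored rules give (ii).

*Prices in $K\setminus K_{2h}$.* Let $K^+=K+[-\epsilon,\epsilon]^n$. We apply Lemma 1(a) in dimension $n+1$ to
$$\mathcal B=\{(y,u):y\in K^+,\ G(y)\le u\le3M\},\qquad A=\{(y,G(y)+\epsilon):y\in K\setminus K_{2h}\}.$$
The set $A$ is at distance $\Omega(\epsilon)$ from $\partial\mathcal B$. The functions $u-G(y)$ and $\operatorname{dist}(y,\partial K^+)$ are nonnegative and concave on $\mathcal B$. On $A$ they are $\epsilon$ and $O(h)$, respectively. By (∗), we may take $U$ of volume $O(\epsilon h)$. So $A$ is covered by $O(h^{1/2}\epsilon^{-n/2})$ parallelotopes.

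For each center $(y_0,G(y_0)+\epsilon)$, use Observation 2 to store a point $s_0\in Z$ attaining $G(y_0)$. The affine function $u-\ell_y(s_0)$ is nonnegative on $\mathcal B$ and equals $\epsilon$ at the center. By (∗), it is at most $2\epsilon$ on the parallelotope. This gives (ii).

*Prices in $K_{2h}$.* Suppose this set is nonempty. We store a polytope $\Pi$ with $K_{2h}\subseteq\Pi\subseteq K_h$. To obtain it, approximate $K_{2h}$ within $h/4$ by F1, round the vertices by at most $h/4$, and add $[-h/2,h/2]^n$. This costs $\tilde O(h^{-(n-1)/2})$ bits. The candidates are the rules $1_{H_y}$ for $y\in\Pi$. They satisfy (ii) because $g\ge G$.

It remains to estimate their sums. Cover $K_h$ by $\tilde O(h^{-(n-1)/2})$ parallelotopes $Q\subseteq K$, using Lemma 1(b). The set $X_Q=\bigcup_{y\in Q}H_y$ has mass at most $2^nM'$, by (3) at the vertices of $Q$. Apply Lemma 2 to the restriction of $\mu$ to each $X_Q$ separately. This gives $O(\rho^{-n})$ sets for each $Q$.

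Now apply Lemma 3 to the restriction of $\mu$ to $\bigcup_QX_Q$, with all these sets. We may take $W=\tilde O(h^{-(n-1)/2})$ and $m=\Theta(W\rho^{-n})$. The sample estimates every coordinate of $s(1_{H_y})$, for all $y\in K_h$, within $\tilde O(\rho^{(n+1)/2})$. Choosing $\rho=\epsilon^{2/(n+1)}$ gives (i).

The total space is
$$\tilde O\Big(\epsilon^{-(n-1)/2}+h^{1/2}\epsilon^{-n/2}+h^{-(n-1)/2}\epsilon^{-2n/(n+1)}\Big)=\tilde O\big(\epsilon^{-\frac{n-1}{2}-\frac{2}{n+1}}\big).\qquad■$$

### 4.5 Correctness and Completeness

Apply Theorems 3 and 4 to every box, with accuracy $\epsilon/\operatorname{polylog}(1/\epsilon)$. For every query we can then return

- a number in $[(1-\epsilon/2)f(c),\,(1-\epsilon/4)f(c)]$, or
- a rule with $a(\phi)\le c$ and $p(\phi)\ge(1-\epsilon/2)f(c)$.

Here $f$ again refers to $R$. By Observation 1, these answers satisfy Definition 3 when $\kappa\ge4n/\epsilon$. This proves the upper bounds in Theorem 2.

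For somewhat larger queries, the rule also yields a good set of tuples.

**Corollary 1** *For a suitable constant $C$, there is an index of $\tilde O((\log D)^n\epsilon^{-\beta_n})$ bits with the following property. For each $C\epsilon^{-2}$-bulk query, selecting tuples independently by the returned rule gives, with probability at least $0.9$, a set of weight at most $c$ and profit at least $(1-\epsilon)\mathrm{OPT}(c)$.*

**Proof:** Build the index with accuracy $\delta=\epsilon/43$, and multiply its rule by $1-\delta$. Let $(a,p)$ be the random total of the selected tuples. Then $\mathbb Ea\le(1-\delta)c$ and $\mathbb Ep\ge(1-2\delta)f(c)$.

The variance of $a_i$ is at most $\epsilon^2c_i^2/C$. By Chebyshev's inequality, with probability at least $0.95$ we have $|a_i-\mathbb Ea_i|\le\delta c_i$ for all $i$.

For an optimal price $y$, the variable $g(y)+y\cdot a-p$ is nonnegative and has mean at most $2\delta f(c)$. With probability at least $0.95$ it is at most $40\delta f(c)$. Since $y\cdot c\le f(c)$, the two events imply $a\le c$ and $p\ge(1-43\delta)f(c)$. ■

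## 5 Lower Bounds

We place many thin slabs of tuples along a paraboloid, so that suitable prices cut through one slab and reject all the others. Each slab encodes bits in small oscillations of its density. The number of slabs and the wavelength of the oscillations can be traded against each other, and different choices give the different exponents. We work with continuous measures first and convert them to relations in Section 5.3.

### 5.1 Description of the Hard Instances

Write $z=(z',z_n)\in[0,1]^n$. When $n=1$, all $(n-1)$-dimensional variables below are absent.

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^n$, scaled so that $\psi=\partial_n^2\chi$ satisfies $|\psi|\le1/2$. The integral of $\psi$ against any affine function is zero. For an integer $1/\lambda$ and real coefficients $\zeta_i$, indexed by $i\in\{0,\dots,1/\lambda-1\}^n$, put
$$\psi_\zeta(z)=\sum_i\zeta_i\,\psi(z/\lambda-i).$$
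For $k\in\{0,1\}$, put
$$I_k(w,b;\zeta)=\int_{z_n>w\cdot z'+b}(z_n-w\cdot z'-b)^k\,\psi_\zeta(z)\,dz .$$

**Lemma 4** *There are constants $V$ and $b_0$ such that, for $(w,b)$ uniform on $\{|w|\le V\}\times[-b_0,b_0]$,*
$$\mathbb E\,I_k(w,b;\zeta)^2=\Omega\big(\lambda^{2n+1+2k}|\zeta|^2\big).$$

**Proof:** The summands of $\psi_\zeta$ have disjoint supports. So do their gradients and their compactly supported antiderivatives in $z_n$. By Plancherel's theorem, the measure $|\hat\psi_\zeta(\omega)|^2d\omega$ has total mass $\Theta(\lambda^n|\zeta|^2)$. Under its normalization, $|\omega|^2$ has mean $O(\lambda^{-2})$ and $\omega_n^{-2}$ has mean $O(\lambda^2)$.

By Markov's inequality, at least half of the mass lies where $|\omega|=O(1/\lambda)$ and $|\omega_n|=\Omega(1/\lambda)$. This region lies in a cone $|\omega'|\le V|\omega_n|$, with $V$ constant.

Put $b_0=1+V\sqrt n$. Then $I_k$ vanishes for $|b|\ge b_0$, because $\psi_\zeta$ annihilates affine functions. The $(k+1)$-st derivative of $I_k$ in $b$ is $\pm\int\psi_\zeta(z',w\cdot z'+b)\,dz'$. Its Fourier transform at $\tau$ is $\pm\hat\psi_\zeta(-\tau w,\tau)$. Plancherel's theorem and the substitution $\omega=(-\tau w,\tau)$ give
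$$\int_{|w|\le V}\int I_k^2\,db\,dw=\Theta(1)\int_{|\omega'|\le V|\omega_n|}\frac{|\hat\psi_\zeta(\omega)|^2}{|\omega_n|^{n+1+2k}}\,d\omega .$$
Restricting the last integral to the region above proves the lemma. ■

Let $B$ be a large constant. Let $h\le h_0$, for a small constant $h_0$. Choose $r=\Theta(h^{-(n-1)/2})$ points $u_j\in[0,1/(2n)]^{n-1}$ at pairwise distance at least $B\sqrt h$. Define the affine functions
$$\pi_j(x)=10-|x|^2+|x-u_j|^2 .$$
*Slab $j$* consists of the tuples $(a,p)$ given, for $z\in[0,1]^n$, by
$$x=u_j+\sqrt h\,z',\qquad a=\Big(x,\ 1-\sum_ix_i\Big),\qquad p=\pi_j(x)+hz_n .$$

Put $m=r\lambda^{-n}$. For $\xi=(\xi^1,\dots,\xi^r)\in\{\pm1\}^m$, the measure $\nu_\xi$ has three parts:

- the measure $(1+\psi_{\xi^j}(z))\,dz$ on each slab $j$, which has mass 1;
- an *anchor* of mass 1 at $(\mathbf 1/n,\,20)$;
- for each $i$, a *filler* of mass 10, whose weight is the $i$-th unit vector and whose profit is 1.

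All these tuples have $\|a\|_1=1$ and $p\le20$. Write $f_\xi$ and $g_\xi$ for the corresponding functions. Call $c$ *admissible* if $c\ge\mathbf 1/n$ and $\|c\|_1\le2$. For such $c$ we have $f_\xi(c)\le40$.

A *test* is a triple $(j,w,b)$ with $|w|\le V$ and $|b|\le b_0$. Its price vector $y$ is defined by requiring, for all $a=(x,1-\sum_ix_i)$, that
$$y\cdot a=\pi_j(x)+\sqrt h\,w\cdot(x-u_j)+hb .$$
For small $h_0$ we have $y\in[8,12]^n$. Thus $\ell_y\ge8$ at the anchor and $\ell_y\le-7$ at the fillers. On slab $j$,
$$\ell_y=h\,(z_n-w\cdot z'-b). \tag{6}$$
On any other slab, put $\sigma=|x-u_j|/\sqrt h\ge B-\sqrt n$. For large $B$,
$$\ell_y\le h\,(n-\sigma^2+V\sigma+b_0)\le-h. \tag{7}$$
So $H_y$ contains only the anchor and part of slab $j$. In particular, the query $a(1_{H_y})$ is admissible for every $\xi$.

Choose a code $\mathcal C\subseteq\{\pm1\}^m$ with at least $e^{m/8}$ words at pairwise Hamming distance at least $m/4$. It exists by greedy selection and Hoeffding's inequality. The difference $\zeta$ of two distinct codewords has $|\zeta|^2\ge m$. Averaging Lemma 4 over the slabs gives, for a random test,
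$$\mathbb E\,I_k(w,b;\zeta^j)^2=\Omega(\lambda^{n+1+2k}). \tag{8}$$
There are finitely many such $\zeta$, and $I_k$ is continuous in $(w,b)$. Passing to Riemann sums, we may assume that the random test takes finitely many values.

### 5.2 Instances That Can Share an Index

For $\nu_\xi$ and a query $c$, call a number *$\eta$-good* if it is within $\eta$ of $f_\xi(c)$. Call a rule *$\eta$-good* if $a(\phi)\le c+\eta\mathbf 1$ and $p(\phi)\ge f_\xi(c)-\eta$. A set $\mathcal S\subseteq\mathcal C$ is *compatible* if every admissible query has a single answer that is $\eta$-good for all $\xi\in\mathcal S$.

**Theorem 5** *For sufficiently small $\eta$, one can choose $h\ge\eta$ and $\lambda$ so that every compatible set has at most $e^{m/16}$ members, and*

*(a) $m=\Omega(\eta^{-\alpha_n})$ if the answers are numbers;*

*(b) $m=\Omega(\eta^{-\beta_n})$ if the answers are rules.*

**Proof of (a):** Let $\xi\ne\xi'$ be codewords. By (6)–(8) with $k=1$, some test has
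$$|g_\xi(y)-g_{\xi'}(y)|=\Omega(h\lambda^{(n+3)/2}).$$
Suppose $g_\xi(y)$ is the larger value, and let $c$ be the weight of $H_y$ under $\nu_\xi$. By (1), $f_\xi(c)=y\cdot c+g_\xi(y)$ and $f_{\xi'}(c)\le y\cdot c+g_{\xi'}(y)$. Thus compatible sets have at most one member once $h\lambda^{(n+3)/2}$ exceeds a sufficiently large multiple of $\eta$.

For $n\le3$, take $h=h_0$ and $\lambda=\Theta(\eta^{2/(n+3)})$. For $n\ge4$, take $\lambda=1$ and $h=\Theta(\eta)$. In both cases $m=\Theta(h^{-(n-1)/2}\lambda^{-n})=\Theta(\eta^{-\alpha_n})$. ■

**Proof of (b):** We will choose a small constant $\delta$, and then a large constant $C$. Until they are chosen, implied constants depend on neither. Put $\gamma=\min\{1/2,\,2/(n+1)\}$. Choose $\lambda\in[C\eta^\gamma,2C\eta^\gamma]$ with $1/\lambda$ an integer, and put $h=\eta/(\delta\lambda)^2$. Then
$$\eta\le h\le(\delta C)^{-2}\le h_0,\qquad \lambda^{(n+1)/2}\ge C\eta .$$

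Let $\mathcal S$ be compatible, and fix $\xi^0\in\mathcal S$. For each test, let $c$ be the weight of $H_y$ under $\nu_{\xi^0}$. Let $\phi$ be a rule for $c$ that is good for all of $\mathcal S$. Write $\phi_l(z)$ for its restriction to slab $l$.

*Step 1: the rule selects almost the same mass in every instance.* Fix $\xi\in\mathcal S$. The selected mass is $\|a(\phi)\|_1\le\|c\|_1+n\eta$. Add fillers until the weight is exactly $c+\eta\mathbf 1$. Enough filler is available because $c_i+\eta\le3$. The profit rises by $\|c\|_1+n\eta-\|a(\phi)\|_1$.

The profit started at $f_\xi(c)-\eta$ or more, and it ends at $(1+n\eta)f_\xi(c)$ or less. So the selected mass was $\|c\|_1\pm O(\eta)$. For every difference $\zeta$ of two members of $\mathcal S$, it follows that
$$\Big|\sum_l\int\phi_l\,\psi_{\zeta^l}\,dz\Big|=O(\eta). \tag{9}$$

*Step 2: the rule is close to the halfspace.* Apply (1) to $\nu_{\xi^0}$. Since $f_{\xi^0}(c)=y\cdot c+g_{\xi^0}(y)$, we get
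$$\int|\ell_y|\,|\phi-1_{H_y}|\,d\nu_{\xi^0}=O(\eta).$$
By (6) and (7), the points with $|\ell_y|<h\delta\lambda$ lie in slab $j$ and have $z$-volume at most $2\delta\lambda$. The density is at least $1/2$ on every slab. Therefore
$$\sum_l\int|\phi_l-1_{H_y}|\,dz\le2\delta\lambda+O\Big(\frac{\eta}{h\delta\lambda}\Big)=O(\delta\lambda).$$
Define $e\in\mathbb R^m$ by $e_{l,i}=\int(\phi_l-1_{H_y})\,\psi(z/\lambda-i)\,dz$, the integral being over slab $l$. Then $\|e\|_\infty\le\lambda^n$ and $\|e\|_1=O(\delta\lambda)$. Hence $|e|^2=O(\delta\lambda^{n+1})$.

*Step 3: such small corrections cannot serve many codewords.* Equation (9) says that
$$|I_0(w,b;\zeta^j)+e\cdot\zeta|=O(\eta).$$
The vector $e$ depends on the test but not on $\zeta$. Average over tests and put $\Sigma=\mathbb E\,ee^{\top}$. Then $\operatorname{tr}\Sigma=O(\delta\lambda^{n+1})$. For $\zeta\ne0$ and large $C$, (8) with $k=0$ gives
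$$|\Sigma^{1/2}\zeta|=\big(\mathbb E(e\cdot\zeta)^2\big)^{1/2}\ge\big(\mathbb E I_0^2\big)^{1/2}-O(\eta)=\Omega(\lambda^{(n+1)/2}).$$
So the points $\Sigma^{1/2}\xi$, for $\xi\in\mathcal S$, are pairwise at distance $\Omega(\lambda^{(n+1)/2})$. On the other hand,
$$\mathbb E\max_{\xi\in\mathcal S}\mathbf g\cdot\Sigma^{1/2}\xi\le\sqrt m\ \mathbb E|\Sigma^{1/2}\mathbf g|\le\sqrt{m\operatorname{tr}\Sigma}.$$
By F5, $\log|\mathcal S|=O(\delta m)$. This is at most $m/16$ for small $\delta$.

With $\delta$ and $C$ now fixed, $m=\Theta(\eta^{-(n-1)/2}\lambda^{-1})=\Theta(\eta^{-\beta_n})$. ■

### 5.3 From Measures to Relations

We now prove the lower bounds in Theorem 2, by placing an independent instance at each of many scales.

*The relations.* Put $q=\lceil1/\epsilon\rceil$, $J=q^{n+3}$ and $\Lambda=q^{n+1}$. Use Theorem 5 with $\eta$ a sufficiently large constant multiple of $\epsilon$. The constants in the error terms below do not depend on this multiple.

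In $\nu_\xi$, round every coordinate up to a positive multiple of $1/q$. Then round the mass of each of the $O(q^{n+1})$ resulting points down to a multiple of $1/J$. Rules lift and average between the two measures as in Section 4.1. The sum of a rule of bounded weight changes by $O(\epsilon)$. So the fractional optimum of an admissible query also changes by $O(\epsilon)$.

For every $k\in\{0,\dots,L\}^n$, choose a codeword $\xi_k$ and take a rounded copy of $\nu_{\xi_k}$. In this copy, multiply weight $i$ by $\Lambda^{2nk_i}$ and the profit by $\Lambda^{k_1+\dots+k_n}$. To form $R$, take the union of the copies, multiply all coordinates by $q$, and replace each mass $\omega$ by $\omega J\Lambda^{2nL}$ tuples.

All entries of $R$ are positive integers. For $L\ge1$ its column sums are $\Lambda^{O(L)}$. We can therefore take $L=\Theta(\log D/\log q)$, provided $D\ge\epsilon^{-C_n}$.

*The queries.* An admissible $c$, posed *at scale $k$*, is the query with coordinates $qJ\Lambda^{2nL}\Lambda^{2nk_i}c_i$. With a small enough constant in the choice of $L$, it lies in $[1,D]^n$. Every weight in $R$ is at most $2q\Lambda^{2nL}$. Since $J/(2n)\ge\epsilon^{-3}$, the query is $\kappa$-bulk.

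*The scales barely interact.* Measure all sums in the units of copy $k$. Consider a rule of total weight at most $3\cdot\mathbf 1$, and another copy $k+d$.

If $d\le0$, the entire profit of that copy is $O(r)\Lambda^{-\|d\|_1}$. Here $r=O(q^n)$, because $h\ge\epsilon$.

Otherwise, let $d_i>0$ be the largest coordinate of $d$. Before scaling, every rounded tuple has $p\le21q\,a_i$. So constraint $i$ limits the profit from that copy to
$$63q\,\Lambda^{d_1+\dots+d_n-2nd_i}\le63q\,\Lambda^{-\|d\|_1}.$$
Summing over $d\ne0$, the other copies together contribute $O(q^n/\Lambda)=O(\epsilon)$.

*Counting.* By this estimate and Observation 1, both $\mathrm{OPT}(c)$ and $\mathrm{OPT}((1+\epsilon)c)$ at scale $k$ equal $f_{\xi_k}(c)\pm O(\epsilon)$. A value index therefore gives an $\eta$-good number for $\nu_{\xi_k}$. The rule from a selection index, restricted to copy $k$ and composed with the rounding map, is an $\eta$-good rule for $\nu_{\xi_k}$. In both cases the answer depends only on the index string, $k$ and $c$.

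Fix an index string. Among the relations that produce it, the codewords occurring at any one scale form a compatible set. By Theorem 5, the string serves at most $e^{m(L+1)^n/16}$ of the at least $e^{m(L+1)^n/8}$ choices of codewords. Some string therefore has
$$\Omega(mL^n)=\Omega\Big(m\Big(\frac{\log D}{\log(1/\epsilon)}\Big)^n\Big)$$
bits. Here $m=\Omega(\epsilon^{-\alpha_n})$ for value indices and $m=\Omega(\epsilon^{-\beta_n})$ for selection indices. This completes the proof of Theorem 2. ■

## 6 Related Work

The index of Guha et al. [11] builds on the approximate Pareto sets of Papadimitriou and Yannakakis [19]. Their grid bound is known to be tight for general multiobjective problems; see Bazgan et al. [4]. Theorem 1 is an elementary version of this fact for knapsack instances and arbitrary data structures. Diakonikolas and Yannakakis [10] study approximation by convex combinations of stored solutions. Our selection index for $n\le3$ is just that idea combined with [8].

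Brucato et al. [9] evaluate the closely related package queries by grouping similar tuples. Bringmann, Kulik and Węgrzycki [7] study the time needed to approximate a single multidimensional knapsack instance. We know of no earlier space lower bounds for bulk queries.

The closest technical work concerns zonoids. Bourgain, Lindenstrauss and Milman [6], Matoušek [16] and Siegel [20] determined how many segments are needed to approximate one. Li, Lin and Woodruff [13] proved the corresponding bound for data structures: an average of hinge functions in $n$ variables can be sketched with additive error $\epsilon$ in space $\tilde\Theta(\epsilon^{-2n/(n+3)})$. The exponent $2n/(n+3)$ comes from this line of work, and Theorem 5(a) for $n\le3$ is its lower bound in OPAC form.

Those upper bounds control the error in $g$ relative to the mass of the whole relation. An OPAC index must control it relative to one answer, which may be a negligible part of the relation. Theorem 2 shows that this stronger requirement leaves the exponent unchanged for $n\le3$ and raises it for $n\ge4$. The works above do not consider selection rules.

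Several of our tools adapt known ideas.

- Coverings as in Lemma 1(b) are due to Arya, da Fonseca and Mount [2]. Lemma 1(a) is in the spirit of the volume-sensitive bounds of Arya and Mount [3].
- Lemma 2 constructs a weighted form of the Mnets of Mustafa and Ray [17].
- Lemma 3 uses repeated halving with preserved linear moments, as in [16, 20].
- Lemma 4 follows the integral methods used for halfspace discrepancy [1, 5].

## 7 Conclusions

For a fixed number of constraints and a sufficiently large domain, we determined the space needed for bulk OPAC queries up to logarithmic factors. The factor $(\log D)^n$ in [11] is unavoidable. The factor $\epsilon^{-n}$ can be replaced by $\epsilon^{-\alpha_n}$ for values and by $\epsilon^{-\beta_n}$ for selection rules, and by no smaller powers. Both exponents change form at three constraints.

Two questions remain. Theorems 1 and 2 do not settle $\kappa$-bulk queries for $1\ll\kappa\ll1/\epsilon$, where integrality matters but no single tuple exhausts a budget. We also do not know whether our space bounds can be met with polylogarithmic query time.
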